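# When Short Plans Distinguish Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the disagreement between two dynamic Bayes nets can grow with the planning horizon. The nets have time-invariant tables and may have hidden nodes. Let $Gap_t$ be the largest difference in success probability over history-dependent plans of at most $t$ steps that may stop early or abandon the goal. If each net carries at most $k$ states from one step to the next, then
$$Gap_h\le 16\,(82h/m)^{2k-1}\,Gap_m\qquad(h\ge m\ge 2k-1).$$
No conditioning or mixing assumption is needed. The exponent and the threshold on $m$ are optimal. Both become exactly $k$ when the nets share a graph and a goal and are compared from every common start state.

We also treat large nets made of independently initialized modules of bounded size, linked by visible nodes whose table entries are bounded away from zero. With boundedly many actions, equivalence of their visible behavior under all plans is decidable in polynomial time. Their total variation distance has a fully polynomial randomized approximation scheme, for a uniform visible start and an efficient plan that tries every action with at least a fixed positive probability.

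Keywords: *Bayes nets, stochastic planning, model equivalence, hidden variables, Turán inequality*.

## 1 Introduction

A Bayes net used to plan a treatment or a maintenance schedule may be run for many more steps than anyone has checked. When two experts supply the tables, their nets can be compared on short scenarios, but the plan that matters is long. Comparing the tables directly is of limited help once some nodes are hidden, because very different tables can produce nearly the same behavior.

Dekhtyar, Goldsmith and Pearce [4] proposed leaving the experts' numbers unreconciled whenever the nets are equivalent for planning. Their test takes a horizon $h$ and a tolerance $\theta$, and they showed that it is hard in general. They suggested quantifying over all plans, and they asked for useful classes of nets beyond unions of small disjoint subnetworks. For such a test to justify skipping reconciliation, we need to know how far its verdict extends:

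> If no short plan separates two nets by more than $\theta$, by how much can a long plan separate them?

For $\theta=0$ the answer is classical. Two $k$-state systems that agree for $2k-1$ steps agree forever [2, 12]. That proof counts linearly independent vectors and gives no bound when $\theta>0$. The published robust comparisons of controlled systems that we know assume close parameters or depend on a condition number (Section 7).

We answer the question without either assumption.

1. For two nets with $k$ memory states, the worst ratio between the gaps at horizons $h\ge m\ge 2k-1$ lies between $(h/m)^{2k-1}$ and $16(82h/m)^{2k-1}$. The numbers of actions and observations do not enter. For $m<2k-1\le h$ no finite bound exists.
2. When the nets share a graph and a goal and are compared from every start state, as in [4], the optimal exponent and threshold are both $k$.
3. For visible goals in large nets made of small modules with noisy visible links, the exponent depends only on the size of a module. This gives a class of interacting subnetworks that can be compared efficiently.

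The first two results allow a plan to stop early or give up. Without these options we prove a polynomial bound with a larger exponent.

Section 2 fixes the model, and Section 3 gives examples that prove the lower bounds. Section 4 contains the geometric lemma behind the upper bounds, which are proved in Section 5. Section 6 treats large nets, and Section 7 reviews earlier work.

## 2 Definitions

**Definition 1** *A* net *has finitely many nodes with finite domains, each* visible *or* hidden, *a finite set $A$ of actions, and a set $\mathcal F$ of goal states. For each action and node, a table gives the distribution of the node's next value given the current values of its parents. The next values are drawn independently, and the tables do not change over time. The* observation *after a step is the tuple of new visible values.*

*A* memory node *is a node that has a child (possibly itself) or on which membership in $\mathcal F$ depends. The* memory size *is the number of joint values of the memory nodes.*

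Let $M_{a,o}(z,z')$ be the probability that action $a$ in memory state $z$ produces observation $o$ and memory state $z'$. These matrices are nonnegative, and $\sum_oM_{a,o}$ is stochastic. For a sequence $w$ of action-observation pairs, $M_w$ denotes the corresponding product. The column vector $g$ is the indicator of $\mathcal F$. Section 5 uses only this description, so it applies to arbitrary finite partially observable Markov decision processes.

**Definition 2** *A* plan *of length at most $t$ is a tree of depth at most $t$. Each internal vertex names an action and has one child per observation. Each leaf is marked* claim *or* abandon. *The plan succeeds if it ends at a claim leaf with the state in $\mathcal F$. From a start distribution $\mu$, this has probability*
$$Succ(\pi,B,\mu)=\sum_{w\text{ a claim leaf}}\mu M_wg.$$

**Definition 3** *Let $B_1,B_2$ have the same actions and observations, and start distributions $\mu_1,\mu_2$. Then*
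$$Gap_t=\max_\pi|Succ(\pi,B_1,\mu_1)-Succ(\pi,B_2,\mu_2)|,$$
*over plans of length at most $t$. If the nets share their nodes, graph and goal, $Gap^*_t$ is the maximum of $Gap_t$ over all common start states.*

Randomized plans are mixtures of plans and do not increase the gap. If $Gap_h\le\theta$, the optimal values at horizon $h$ differ by at most $\theta$, and a plan optimal for either net is within $2\theta$ of optimal for the other.

With an absorbing goal, a plan that always claims at depth $h$ has the success probability studied in [4]. If every state is a goal, $Gap_t$ is the largest total variation distance that a plan can create between the two laws of the observations.

## 3 Example

A pump has a hidden manufacturing grade, which never changes. Each day an alarm rings with a probability determined by the grade. There is one action, and every state is a goal. Two engineers give the following estimates.

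| | Prior on the two grades | Alarm probabilities |
|---|---|---|
| $B_1$ | $1/4,\ 3/4$ | $0,\ 0.002$ |
| $B_2$ | $3/4,\ 1/4$ | $0.001,\ 0.003$ |

Here $Gap_2=0$ and $Gap_3=6\cdot10^{-9}$. Yet a thousand days without an alarm have probability about $0.351$ in $B_1$ and $0.288$ in $B_2$. The example is an instance of the standard moment-matching construction for mixtures (see, for example, [13]).

**Proposition 1** *Let $k\ge1$ and $D=2k-1$. Consider pairs of nets on a common graph with memory size $k$.*

1. *There is a pair with $Gap_{D-1}=0<Gap_D$. For $h\ge m\ge D$, the supremum of $Gap_h/Gap_m$ is at least $(h/m)^D$.*
2. *There is a pair with $Gap^*_{k-1}=0<Gap^*_k$. For $h\ge m\ge k$, the supremum of $Gap^*_h/Gap^*_m$ is at least $(h/m)^k$.*

**Proof** (1) Give grade $i\in\{0,\dots,D\}$ alarm probability $ip$ and weight $2^{1-D}\binom Di$. Let $B_1$ use the $k$ even grades and $B_2$ the $k$ odd grades. On a sequence of $t$ days with $r$ alarms, the probabilities differ by
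$$2^{1-D}\sum_i(-1)^i\binom Di(ip)^r(1-ip)^{t-r}.$$
The sum $\sum_i(-1)^i\binom Di i^j$ is $0$ for $j<D$ and $(-1)^DD!$ for $j=D$. So the difference vanishes if $t<D$. Otherwise its absolute value is $2^{1-D}D!\binom{t-r}{D-r}p^D+O(p^{D+1})$, where the binomial is zero for $r>D$. Since $\sum_r\binom tr\binom{t-r}{D-r}=2^D\binom tD$,
$$Gap_t=D!\binom tDp^D+O(p^{D+1}).$$
As $p\to0$, the ratio tends to $\binom hD/\binom mD\ge(h/m)^D$.

(2) Replace the grade by a hidden wear level in $\{1,\dots,k\}$. In $B_1$ a shock occurs each day with probability $p$. It raises the level by one, or rings the alarm if the level is already $k$. The net $B_2$ is the same, except that no shock occurs at level 1.

The nets differ only when started at level 1. From there $B_2$ is silent, while $B_1$ first rings at the $k$th shock. Thus $Gap^*_t=0$ for $t<k$, and $Gap^*_t=\binom tkp^k+O(p^{k+1})$ otherwise. Let $p\to0$ again. □

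## 4 Detecting Nearly Invariant Sets

In the classical argument, the span of the value vectors of $t$-step plans stops growing after $d-1$ steps in dimension $d$. We prove a quantitative version for their convex hulls.

Let $X$ be a real normed space of dimension $d\ge1$, with unit ball $U$. A *body* is a nonempty compact convex subset of $X$, symmetric about the origin. It may have empty interior. Sums of bodies are Minkowski sums.

**Definition 4** *A map $T$ from bodies to bodies is* admissible *if it preserves inclusion and satisfies*
$$T(cK)=c\,TK\ \ (c\ge0),\qquad T(K+K')\subseteq TK+TK',\qquad TU\subseteq U.$$

**Lemma 1** *Let $T$ be admissible, and let $K_0\subseteq K_1\subseteq\cdots$ be bodies with $TK_j\subseteq K_{j+1}$. For every $0<\eta\le1$ there is a body $L$ such that*
$$K_0\subseteq L\subseteq4(15/\eta)^{d-1}K_{d-1}\qquad\text{and}\qquad TL\subseteq(1+\eta)L.$$

**Proof** Put $R=15/\eta$, $W_j=3R^jK_j$ and $\beta_0=\max_{x\in K_0}\|x\|$. If $\beta_0=0$, take $L=\{0\}$. Otherwise define, for $j=0,1,\dots$,
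$$L_j=W_j\cap\beta_jU,\qquad\delta_j=\max_{z\in TL_j}\operatorname{dist}(z,L_j),\qquad\beta_{j+1}=\min(\beta_j,\delta_j/\eta).$$
The hypotheses give
$$W_j\subseteq R^{-1}W_{j+1},\qquad TL_j\subseteq(R^{-1}W_{j+1})\cap\beta_jU.\tag{1}$$

*Step 1: each level absorbs what escapes from the previous one.* If $\beta_{j+1}=\beta_j$, then $L_j\subseteq L_{j+1}$.

Suppose instead that $\beta_{j+1}<\beta_j$. Take $z\in TL_j$ and a nearest point $x\in L_j$. Then $\|z-x\|\le\delta_j=\eta\beta_{j+1}$. By (1), $z-x\in2R^{-1}W_{j+1}\subseteq\eta W_{j+1}$. Hence
$$TL_j\subseteq L_j+\eta L_{j+1}.\tag{2}$$

*Step 2: $\beta_d=0$.* Suppose that $\beta_d>0$. We construct $d+1$ independent vectors.

Choose $z_0\in K_0$ of norm $\beta_0$, and a linear functional $y_0$ of norm $1/\beta_0$ with $y_0(z_0)=1$. For $1\le i\le d$, choose $z_i\in TL_{i-1}$ at distance $\delta_{i-1}\ge\eta\beta_i$ from $L_{i-1}$.

The point $z_i$ is also far from $W_{i-1}$. Given $x\in W_{i-1}$, scale it down, if necessary, to norm $\beta_{i-1}$. This gives a point $x'\in L_{i-1}$. Since $\|z_i\|\le\beta_{i-1}$, we have $\|x-x'\|\le\|x-z_i\|$, and therefore $\delta_{i-1}\le2\|x-z_i\|$.

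By convex separation, some functional $\varphi$ of norm one satisfies $\varphi(z_i)\ge\max_{W_{i-1}}|\varphi|+\delta_{i-1}/2$. Put $y_i=\varphi/\varphi(z_i)$. Then
$$y_i(z_i)=1,\qquad|y_i|\le1\text{ on }W_{i-1},\qquad\|y_i\|\le\frac2{\eta\beta_i}.$$

Now $z_0\in\frac13W_0$. For $j\ge1$ we have $z_j\in R^{-1}W_j$ and $\|z_j\|\le\beta_{j-1}$. So $|y_0(z_j)|\le1$, and for $i\ge1$,
$$|y_i(z_j)|\le\begin{cases}R^{1-i}/3&j=0,\\R^{j-i}&1\le j<i,\\2/\eta&j>i.\end{cases}$$

Let $q=\eta/5$, so that $Rq=3$. Set $\omega_0=3/2$ and $\omega_j=q^{j-1}$ for $j\ge1$, and consider the matrix $(y_i(z_j)\,\omega_j)_{0\le i,j\le d}$. In row $0$, the absolute off-diagonal entries sum to less than $1/(1-q)<\omega_0$. In row $i\ge1$, their sum divided by $\omega_i$ is at most
$$\Bigl(\tfrac12\,3^{1-i}+\sum_{l=1}^{i-1}3^{-l}\Bigr)+\frac2\eta\sum_{l=1}^{d-i}q^l\;<\;\frac12+\frac2\eta\cdot\frac q{1-q}\;\le\;1.$$
The matrix is strictly diagonally dominant, hence nonsingular. So $z_0,\dots,z_d$ are independent, which is impossible in dimension $d$.

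*Step 3: summing the levels.* Let $J=\{j<d:\beta_{j+1}<\beta_j\}$, which is nonempty by Step 2, and put $L=\sum_{j\in J}L_j$. For $j\le d$, let $j^*$ be the least element of $J\cup\{d\}$ that is at least $j$. Step 1 gives $L_j\subseteq L_{j^*}$. In particular, $K_0\subseteq L_0\subseteq L$.

The map $j\mapsto(j+1)^*$ is injective on $J$, and $L_d=\{0\}$. So (2) gives
$$TL\subseteq\sum_{j\in J}\bigl(L_j+\eta L_{(j+1)^*}\bigr)\subseteq(1+\eta)L.$$
Finally, $L\subseteq3\sum_{j<d}R^jK_{d-1}\subseteq4R^{d-1}K_{d-1}$, since $R\ge15$. □

**Lemma 2** *Under the hypotheses of Lemma 1, for integers $\ell\ge1$ and $n\ge0$,*
$$T^{n\ell}K_0\subseteq4(1+\eta)^n(15/\eta)^{d-1}K_{(d-1)\ell}.\tag{3}$$
*If also $K_t=T^tK_0$ for all $t$, and $h\ge m\ge d-1\ge1$, then*
$$K_h\subseteq8(82h/m)^{d-1}K_m.\tag{4}$$

**Proof** The map $T^\ell$ is admissible. Apply Lemma 1 to it and the bodies $K_{j\ell}$. Then $T^{n\ell}K_0\subseteq(1+\eta)^nL$, which gives (3).

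For (4), take $\ell=\lfloor m/(d-1)\rfloor$, $n=\lceil h/\ell\rceil$ and $\eta=\ell(d-1)/h$. Then $m/(2h)\le\eta\le1$ and $(1+\eta)^n\le2e^{d-1}$. Substitute in (3) and use $30e<82$. □

One consequence is a Turán-type inequality for products of noncommuting operators.

**Corollary 1** *Let $f$ be a bounded real function on words over a finite alphabet. Suppose its Hankel matrix $(f(uw))_{u,w}$ has finite rank $d\ge2$. For $h\ge m\ge d-1$,*
$$\max_{|w|\le h}|f(w)|\le8(82h/m)^{d-1}\max_{|w|\le m}|f(w)|.$$

**Proof** Let $X$ be the span of the functions $f_w:u\mapsto f(uw)$, with the supremum norm. The operators $(A_a\phi)(u)=\phi(ua)$ are contractions and send $f_w$ to $f_{aw}$. Take $TK=\operatorname{conv}(K\cup\bigcup_aA_aK)$ and $K_0=\operatorname{conv}\{\pm f\}$. Then $K_t=\operatorname{conv}\{\pm f_w:|w|\le t\}$. Apply (4) and evaluate at the empty word. □

## 5 Detecting Long-Run Differences with Short Plans

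**Theorem 1** *Let $B_1,B_2$ have the same actions and observations, memory sizes $k_1,k_2$, and arbitrary start distributions. Put $d=k_1+k_2$. For $h\ge m\ge d-1$,*
$$Gap_h\le16\,(82h/m)^{d-1}\,Gap_m.$$

**Proof** Stack the nets. Let $M_{a,o}=\operatorname{diag}(M^1_{a,o},M^2_{a,o})$, let $g$ be the stacked goal indicator, and let $x=(\mu_1,-\mu_2)$. On $\mathbb R^d$ with the maximum norm, define
$$T_0K=\operatorname{conv}\bigcup_a\sum_oM_{a,o}K,\qquad TK=\operatorname{conv}(K\cup T_0K).$$
Both maps are monotone and homogeneous. They are subadditive because $\sum_oM_{a,o}(K+K')=\sum_oM_{a,o}K+\sum_oM_{a,o}K'$. They map $U$ into $U$ because the $M_{a,o}$ are nonnegative and $\sum_oM_{a,o}$ is stochastic. So both are admissible.

Let $K_0=\operatorname{conv}\{\pm g\}$ and $K_t=T^tK_0$. A *signed tree* is a plan whose leaves carry signs $\epsilon_w=\pm1$ in place of marks. Its *value vector* is $\sum_w\epsilon_wM_wg$. By induction, $K_t$ is the convex hull of the value vectors of signed trees of depth at most $t$. Consequently
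$$\max_{z\in K_t}xz=\max_{\text{trees}}\ \sum_{w\text{ a leaf}}|xM_wg|.$$
A plan can claim at just the leaves where $xM_wg$ is positive, or at just those where it is negative. Therefore
$$Gap_t\le\max_{z\in K_t}xz\le2\,Gap_t.\tag{5}$$
Combine this with (4). □

Proposition 1 shows that the exponent and the threshold are optimal when $k_1=k_2$. Its example has a single action, so adaptive planning does not raise the worst-case exponent.

If every start state is tested, Lemma 1 need only be applied to one of the nets.

**Theorem 2** *Let $B_1,B_2$ share their actions, nodes, observations, graph and goal, with memory size $k$. For $h\ge m\ge k$,*
$$Gap^*_h\le3k\,(82h/m)^k\,Gap^*_m.$$

**Proof** Let $z^b(\tau)\in\mathbb R^k$ be the value vector of a signed tree $\tau$ in $B_b$. Taking $\tau$ over trees of depth at most $t$, put
$$N_t=\max_\tau\|z^1(\tau)-z^2(\tau)\|_\infty,\qquad K_t=\operatorname{conv}\{z^1(\tau)\}.$$
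As in (5), $Gap^*_t\le N_t\le2Gap^*_t$. Also $N_0=0$, and $K_t=T^tK_0$ for the map $T$ of $B_1$ alone.

Let $\ell=\lfloor m/k\rfloor$. For a body $K$, define
$$\Phi(K)=\max\Bigl\|\sum_w(M^1_w-M^2_w)z_w\Bigr\|_\infty,$$
where the maximum is over trees of depth at most $\ell$ and choices of $z_w\in K$ at their leaves. The function $\Phi$ is monotone and homogeneous.

The signed trees of depth at most $t+\ell$ are exactly those obtained by attaching signed trees $\tau_w$ of depth at most $t$ to the leaves of a tree of depth at most $\ell$. For such a tree,
$$z^1-z^2=\sum_w(M^1_w-M^2_w)z^1(\tau_w)+\sum_wM^2_w\bigl(z^1(\tau_w)-z^2(\tau_w)\bigr).$$
By convexity, the largest norm of the first sum is $\Phi(K_t)$. The second has norm at most $N_t$, since $\sum_wM^2_w$ is stochastic. So $|N_{t+\ell}-\Phi(K_t)|\le N_t$. With $n=\lceil h/\ell\rceil$, this gives
$$N_h\le n\,\Phi(K_{(n-1)\ell}),\qquad\Phi(K_{(k-1)\ell})\le2N_m.$$

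Put $\eta=\ell k/h\in[m/(2h),1]$. Then $n\le2k/\eta$ and $(1+\eta)^{n-1}\le e^k$. By (3) in dimension $k$,
$$N_h\le\frac{2k}\eta\cdot4e^k\Bigl(\frac{15}\eta\Bigr)^{k-1}\cdot2N_m\le\frac{16k}{15}\Bigl(\frac{82h}m\Bigr)^kN_m.$$
The theorem follows from $N_m\le2Gap^*_m$. □

The plans of [4] neither stop early nor give up. Call a plan *full* if all its leaves have the same depth and are marked claim. Let $Full_t$ be $Gap_t$ restricted to full plans. This weaker test also extends to long horizons.

**Theorem 3** *In the setting of Theorem 1, for $h\ge2d-1$,*
$$Full_h\le64\,dh\Bigl(\frac{41h}{d-1}\Bigr)^{2d-2}Full_{2d-1}.$$

**Proof** Keep the notation of Theorem 1. Let $V_t$ be the set of stacked success vectors of full plans of depth $t$. Thus $V_0=\{g\}$ and $V_{t+1}=\bigcup_a\sum_oM_{a,o}V_t$.

The bodies $E_t=\operatorname{conv}(V_t-V_t)$ satisfy $T_0E_t\subseteq E_{t+1}$. Hence the increasing bodies $K'_j=E_1+\dots+E_{d+j}$ satisfy $T_0K'_j\subseteq K'_{j+1}$.

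Write $P_a=\sum_oM_{a,o}$, fix one of these matrices $P$, and put $\Lambda=4(41h/(d-1))^{d-1}$. Apply (3) with $\ell=1$ and $\eta=(d-1)/h$, first to $K\mapsto PK$ and then to $T_0$. For all $t\le h$ we get
$$P^tg\in\Lambda\operatorname{conv}\{\pm P^ig:i<d\},\qquad T_0^tK'_0\subseteq\Lambda K'_{d-1}.$$
Since $(P_a-P)P^ig\in E_{i+1}$, the first relation gives $(P_a-P)P^tg\in\Lambda K'_0$. Induction on $t\le h$ now yields
$$V_t\subseteq P^tg+\Lambda\sum_{i<t}T_0^iK'_0\subseteq P^tg+h\Lambda^2K'_{d-1}.$$
Multiplying by $x$, we obtain $Full_h\le\Lambda\,Full_{d-1}+2(2d-1)h\Lambda^2Full_{2d-1}\le4dh\Lambda^2Full_{2d-1}$. □

## 6 Easier Cases Among Large Nets

Memory size can be exponential in the number of nodes. We now use the graph to replace it by a local quantity.

Throughout this section the nets share their actions, nodes, observations and graph, and every state is a goal. The bounds then cover all goals defined on visible nodes, since a plan can claim exactly when such a goal is met.

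**Definition 5** *A partition of the nodes into* modules *$C_1,\dots,C_n$ is one in which every child of a hidden node lies in that node's module. The* inputs *of a module are the parents of its nodes that lie outside it. Inputs are necessarily visible.*

The visible nodes start at a common assignment $v$. In each net the hidden nodes have a fixed start distribution under which the modules are independent. Let $Dist_t$ be the maximum of $Gap_t$ over $v$.

*Cutting out* a module $C$ means treating its input values as part of the action. Let $\lambda_C(t)$ be $Dist_t$ for the two versions of the cut-out module. We assume that every cut-out module has memory size at most $k$ and at most $r$ inputs, and we put $D=2k-1$.

**Definition 6** *The pair of nets is* $p$-positive *if every table entry of every input node in $B_1$ is at least $p>0$. The* record *of a run consists of $v$, the actions and the observations. A randomized plan $\pi$ is* $p$-exploring *if it chooses each action with probability at least $p$ after every record. With $v$ uniformly random, $\Delta_t(\pi)$ is the total variation distance between the two laws of the $t$-step record.*

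Positivity places no condition on the tables of hidden nodes. Note that $\Delta_t(\pi)\le Dist_t$, and that both are nondecreasing in $t$.

**Theorem 4**

1. *For $h\ge D$, we have $Dist_h\le16(82h/D)^D\sum_C\lambda_C(D)$.*
2. *If the pair is $p$-positive and $\pi$ is $p$-exploring, then $\lambda_C(m)\le2mk\,p^{-(r+1)m}\Delta_m(\pi)$ for every module $C$ and every $m\ge1$.*

*Under the assumptions of part 2, there is therefore a constant $c=c(k,r,p)$ such that*
$$\Delta_{2k-1}(\pi)\le Dist_h\le c\,n\,h^{2k-1}\,\Delta_{2k-1}(\pi)\qquad(h\ge2k-1).$$

**Proof** Write the probability of a run as a product of start probabilities, action probabilities and table entries. Each hidden value occurs only in factors belonging to its own module. Summing out the hidden values, a record $H$ has probability
$$\kappa(H)\prod_{j=1}^nf^b_j(H)\tag{6}$$
in $B_b$. Here $\kappa(H)$ accounts for $v$ and the action choices, and is the same in both nets. The factor $f^b_j(H)$ is the probability that the cut-out module $C_j$ produces its recorded outputs from its recorded start, actions and inputs.

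(1) Fix $v$ and a plan. Let $P_j$ be the law of the record when modules $1,\dots,j$ follow $B_2$ and the others follow $B_1$. The laws $P_{j-1}$ and $P_j$ differ only in $C_j$.

The plan and the other modules read only visible nodes of $C_j$. Once their random choices are fixed, they form a decision tree for the cut-out module, and the record is a function of that module's outputs. Averaging over these choices bounds the distance between $P_{j-1}$ and $P_j$ by $\lambda_{C_j}(h)$. Sum over $j$ and apply Theorem 1 to each module.

(2) Fix a start for the visible memory nodes of the cut-out module and a tree $\tau$ that attain $\lambda_C(m)$. We may extend all leaves to depth $m$. Let $f_b(u)$ be the probability of the output sequence $u$ under $\tau$ in version $b$. Let $f_b(o\mid u)$ be the conditional law of the next output, chosen arbitrarily if $f_b(u)=0$. Put $\rho(u)=\sum_o|f_1(o\mid u)-f_2(o\mid u)|$. Telescoping over time gives
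$$2\lambda_C(m)\le\sum_{t<m}\sum_{|u|=t}f_1(u)\rho(u).\tag{7}$$

Now run $\pi$ on the whole nets from a uniform $v$, with laws $P$ and $Q$. Fix $t<m$, and let $H$ range over $t$-step records together with the next action. Write $u(H)$ for the outputs of $C$. Say that $H$ *follows* $\tau$ if it has the chosen start, and its actions and inputs to $C$ at times $0,\dots,t$ are those that $\tau$ prescribes along $u(H)$.

For such $H$, (6) gives $P(H,o)=P(H)f_1(o\mid u(H))$ and $Q(H,o)=Q(H)f_2(o\mid u(H))$. Hence
$$\sum_{H\text{ follows }\tau}P(H)\rho(u(H))\le\sum_{H,o}|P(H,o)-Q(H,o)|+\sum_H|P(H)-Q(H)|\le4\Delta_m(\pi).$$

The chosen start has probability at least $1/k$. Each input has at most $1/p$ values, so the initial inputs independently match with probability at least $p^r$. Each prescribed action has probability at least $p$. Given the full current state and the action, the next inputs are independent of the next outputs of $C$, and take any specified values with probability at least $p^r$.

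So $H$ follows $\tau$ with outputs $u$ with $P$-probability at least $k^{-1}p^{(r+1)(t+1)}f_1(u)$. Each inner sum in (7) is thus at most $4kp^{-(r+1)m}\Delta_m(\pi)$. □

**Theorem 5** *Fix $k,r,p$ and a bound on the number of joint values of a module. Consider $p$-positive pairs with at most $1/p$ actions and rational tables and start distributions. There is a constant $c$ for which the following hold.*

1. *In polynomial time one can compute a number $\Gamma$ such that $\Gamma/(cn)\le Dist_h\le c\,h^{D}\Gamma$ for every $h\ge D$. In particular, whether any plan of any length distinguishes the nets is decidable in polynomial time.*
2. *For $h\ge D$ in unary and a $p$-exploring plan $\pi$ that runs in polynomial time, $\Delta_h(\pi)$ has a fully polynomial randomized approximation scheme.*

**Proof** (1) Take $\Gamma=\sum_C\lambda_C(D)$. Each term is a maximum over boundedly many trees and starts. Apply Theorem 4, using the plan that chooses actions uniformly.

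(2) For each cut-out pair $C_j$, apply Lemma 1 with $\eta=1/h$ to the map $T$ and the bodies $K_t$ from the proof of Theorem 1. The construction uses boundedly many linear images, sums, hulls, intersections and linear programs. Each $\delta_i$ is attained at a vertex, by convexity. The polytopes have bounded dimension and boundedly many vertices, so the resulting $L$ is a rational polytope computable in polynomial time.

Put $N_j(x)=\max_{z\in L}xz$, and let $x_0$ be the module's signed start vector, which depends on $v$. Write $\alpha$ for an action together with input values. Lemma 1 and (5) give
$$|x\mathbf 1|\le N_j(x),\qquad\sum_oN_j(xM_{\alpha,o})\le(1+\tfrac1h)N_j(x),\qquad N_j(x_0)\le8(15h)^D\lambda_{C_j}(D).$$

Sampler $j$ draws $v$ uniformly and runs $\pi$ for $h$ steps. It simulates earlier modules by $B_2$ and later modules by $B_1$. For $C_j$ it keeps a vector $x$, initially $x_0$. At each step it emits $o$ with probability
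$$\frac{N_j(xM_{\alpha,o})}{(1+1/h)N_j(x)}$$
and replaces $x$ by $xM_{\alpha,o}$. It aborts with the remaining probability, or if $N_j(x)=0$.

Let $w$ be the sequence of pairs $(\alpha,o)$ for $C_j$ in a record $H$. The sampler produces $H$ with probability
$$S_j(H)=\kappa(H)\prod_{i<j}f^2_i(H)\prod_{i>j}f^1_i(H)\cdot\frac{N_j(x_0M_w)}{(1+1/h)^hN_j(x_0)}.$$
If $N_j(x_0)=0$, this is read as zero, and then $N_j(x_0M_w)=0$ as well.

Let $P_j$ now be the hybrid laws under $\pi$ with uniform $v$. Since $f^1_j(H)-f^2_j(H)=x_0M_w\mathbf 1$, we have $|P_{j-1}(H)-P_j(H)|\le eN_j(x_0)S_j(H)$. Put $S=\frac1n\sum_jS_j$. Summing over $j$ and using Theorem 4(2),
$$|P(H)-Q(H)|\le c\,n\,h^D\Delta_h(\pi)\,S(H).$$

Run a uniformly chosen sampler and return $Y=|P(H)-Q(H)|/(2S(H))$, or $0$ if it aborts. The factor $\kappa(H)$ cancels, so $Y$ is computable in polynomial time. Its mean is $\Delta_h(\pi)$, and $0\le Y\le cnh^D\Delta_h(\pi)$. By Chebyshev's inequality, the average of $O(nh^D/\varepsilon^2)$ independent copies has relative error at most $\varepsilon$ with probability at least $4/5$. Simulating the rational probabilities with fair coins adds only an exponentially small failure probability. □

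The modules may be connected in any pattern that respects the bound on inputs, so the treewidth of these nets is unbounded.

## 7 Related Work

### Exact Equivalence

The bound $k_1+k_2-1$ on the length of a distinguishing experiment comes from the theory of stochastic sequential machines; see Carlyle [2] and Paz [12]. Tzeng [17] gave a polynomial-time equivalence test for explicitly listed states. Theorem 1 recovers the length bound when $Gap_m=0$, and shows that approximate agreement needs no longer experiment.

### Sensitivity and Stability

Simulation lemmas, such as that of Kearns and Koller for dynamic Bayes nets [8], bound differences in value by differences in tables. The hybrid arguments in Theorems 2 and 4 are of this familiar kind. Our hypotheses concern only the outcomes of short plans.

Hsu, Kakade and Zhang [7] control long sequences by short observation statistics for hidden Markov models. Liu, Chung, Szepesvári and Jin [10] treat controlled systems whose observations are sufficiently revealing. Both sets of bounds depend on smallest singular values. Wieczyński [18] proves stable reconstruction from short blocks for unifilar models, under lower bounds on probabilities and on the separation of states. The constants in Theorems 1–3 involve no such quantities.

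### Inequalities for Powers and Products

Turán [16] and Nazarov [11] bounded an exponential sum on a long interval by its values on a short one. For a one-letter alphabet, Corollary 1 is a form of Turán's first main theorem, up to constants. That case handles a single stationary plan in a fully visible net. It does not handle the noncommuting products and branching sums that general plans produce.

Nearly invariant convex bodies go back to Rota and Strang [14]. Epperlein and Wirth [5] conjectured uniform polynomial bounds on matrix products and local Hölder continuity of the joint spectral radius. Colbrook and Stepaniants [3] prove the Hölder statement using approximate extremal norms in suitable coordinates. This is the closest work to Lemma 1 in technique. Our application requires a body controlled by $d-1$ steps from a possibly flat starting set, and an operator that branches on observations.

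### Computing Distances

Kiefer [9] studies the complexity of total variation distance between hidden Markov models. Feng, Guo, Jerrum and Wang [6] obtained relative-error estimates for product distributions by importance sampling, and we follow that strategy. Bhattacharyya et al. [1] extended it to fully visible Bayes nets of logarithmic treewidth. Theorem 5 permits hidden nodes and unbounded treewidth, but requires positivity and time-invariant tables. The factorization (6) is a dynamic form of the c-component factorization of Tian and Pearl [15].

## 8 Discussion

Two experts with $k$-state models can skip reconciliation at horizon $h$, with tolerance $\varepsilon$, once they agree to within $\frac{\varepsilon}{16}(m/82h)^{2k-1}$ on plans of some length $m$ with $2k-1\le m\le h$. This is a demanding tolerance, but Proposition 1 shows that the exponent in the underlying inequality cannot be lowered. In a modular net with a visible goal, the agreement can be checked one module at a time.

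Several questions remain. We have placed the base constant in Theorems 1 and 2 only between $1$ and $82$, and we do not claim that the exponent for full plans is optimal. Theorem 5 estimates the gap over all plans only to within a polynomial factor. Finally, we do not know which patterns of hidden edges between modules can be allowed while keeping the exponent independent of the size of the net.
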